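# Lower Bounding the Spectral Norm under Product Distributions, with Applications to Bellare's q-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the spectral norm of a boolean function becomes when the uniform distribution is replaced by a product distribution and the variables are negated in the worst way. Suppose the marginals are bounded away from 0 and 1. Then, for *every* boolean function, the logarithm of this worst-case norm is within constant factors of the logarithm of the ordinary spectral norm plus the Fourier degree, where each variable is weighted by its bias.

The applications mark the limits of Bellare's 1992 technique under such distributions. We determine his $q$-degree, up to a constant power, for all functions with enough unused variables. We answer his question about the $q$-degree in the negative, with a gap exponential in the total bias. We also characterize the classes, closed under negating variables, whose norm is polynomially bounded. The same method shows that for $2^{-d}\le\epsilon\le 1/3$, a boolean function of Fourier degree $d$ and spectral norm at most $1/\epsilon$ has $\epsilon$-approximate degree $\Omega(\sqrt{d\log(1/\epsilon)})$, which is optimal.

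## 1 Introduction

The spectral norm of a function depends on how its inputs are distributed. We first set up the notation needed to discuss this dependence.

### 1.1 Definitions

Write $f:\{-1,+1\}^n\to\mathbb R$ as $f=\sum_{S\subseteq[n]}\widehat f(S)\chi_S$, where $\chi_S=\prod_{i\in S}x_i$. The *spectral norm* of $f$ is $L(f)=\sum_S|\widehat f(S)|$. Its *Fourier degree* $d(f)$ is the largest $|S|$ with $\widehat f(S)\ne0$. Boolean functions take the values $\pm1$.

Let $q$ be a product (or "mutually independent") distribution in which $x_i$ has mean $\mu_i\in(-1,1)$. The *bias* of $x_i$ is $c_i=|\mu_i|$, and its standard deviation is $\sigma_i=\sqrt{1-\mu_i^2}$. We call $q$ *$s$-bounded* if $\sigma_i\ge s>0$ for all $i$. The functions

$$\phi_i=(x_i-\mu_i)/\sigma_i,\qquad \phi_S=\textstyle\prod_{i\in S}\phi_i$$

give an orthonormal basis under $q$ [FJS]. The *$q$-spectral norm* $L_q(f)$ is the sum of the absolute values of the coefficients of $f$ in this basis.

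### 1.2 The Problem

Bellare [Be2] considers decision trees $T$ whose nodes are labeled by arbitrary boolean functions $g_i$. He proves that

$$L(T)\le w(T)=\sum_{\text{leaves } l}L(g_l)\prod_{\text{ancestors } i\text{ of } l}deg(g_i),\qquad deg(g)=\tfrac12[L(g)+1].$$

By the algorithm of Kushilevitz and Mansour [KM], trees of polynomial weight $w(T)$ are then learnable with membership queries under the uniform distribution.

He extends this to product distributions [Be1; Be2, Section 7] by means of the *$q$-degree*

$$deg_q(g)=\tfrac12[K_q(g)+1],\qquad K_q(g)=\max_{f\text{ boolean}}\frac{L_q(fg)}{L_q(f)} .$$

Here $f$ ranges over boolean functions of the same $n$ variables. Using $L_q$ and $deg_q$ in the formula for the weight gives the $q$-weight $w_q(T)$, and again $L_q(T)\le w_q(T)$. Bellare leaves open whether $deg_q(g)=\frac12[L_q(g)+1]$ in general.

To see how far this extension reaches, one needs lower bounds that apply to arbitrary functions. The ones we know of concern particular functions. For example, a conjunction of $k$ literals has $L_q=O(2^{k/2})$ [Fe], and its exact norm [HK] can be exponential in $k$. The obstacle to a general bound is that a high-degree coefficient of a boolean function may be as small as $2^{1-n}$. Changing the basis magnifies its contribution by at most $2^{n/2}$, and other terms may cancel it.

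### 1.3 Our Solution

Unlike $L$, the norm $L_q$ changes when variables are negated. For $z\in\{-1,+1\}^n$ put $g_z(x)=g(z_1x_1,\dots,z_nx_n)$, and define the *worst-case norm*

$$M_q(g)=\max_z L_q(g_z).$$

Let $b_i=c_i+\sigma_i-1$, so that $L_q(\chi_S)=\prod_{i\in S}(1+b_i)$. The *skew* of $g$ is

$$B_q(g)=\max\Big\{\sum_{i\in S}b_i:\ \widehat g(S)\neq0\Big\}.$$

For $s$-bounded $q$ we have $sc_i/2\le b_i\le c_i$. So the skew is essentially the Fourier degree with each variable weighted by its bias.

The triangle inequality gives $M_q(g)\le L(g)e^{B_q(g)}$. This estimate ignores all cancellation, and it charges every parity in the spectrum at the price of the most expensive one. For boolean functions and bounded distributions it is nevertheless tight up to a power.

**Theorem 1.1 (Main Theorem)** *Let $g$ be boolean and let $q$ be a product distribution.*

1. *We always have* $\ 2^{B_q(g)/64}/\sqrt{L(g)}\ \le\ M_q(g)\ \le\ L(g)e^{B_q(g)}$.
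2. *If $q$ is $s$-bounded, then* $M_q(g)\ge\big(L(g)e^{B_q(g)}\big)^{\gamma}$, *where $\gamma>0$ depends only on $s$.*

The proof builds a linear functional that is fairly large on $g$ and very small on parities of low weighted degree. Applying it to dilations of $g$ produces a polynomial in one complex variable, whose growth we then estimate. Interpolation arguments of this last kind are classical; see [BE] for polynomials with restricted coefficients and [EI] for the cube.

### 1.4 Applications

Below, $C$ denotes a sufficiently large constant that depends only on $s$. Logarithms are to base 2 unless written $\ln$.

**The $q$-degree.** With enough unused variables, $K_q$ is nearly equal to $M_q$. This gives the following.

**Theorem 1.2** *Let $q$ be $s$-bounded. Let $g$ be a boolean function that depends on at most $k\ge1$ of the $n$ variables, where $n\ge Ck\log^2(2k)$. Then*

$$\big(L(g)e^{B_q(g)}\big)^{\gamma/4}\ \le\ deg_q(g)\ \le\ L(g)e^{B_q(g)} .$$

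We show that $\Omega(k)$ unused variables are necessary. Next we answer Bellare's question and find the order of the largest possible gap.

**Theorem 1.3** *Let $q$ be $s$-bounded, with total bias $\beta=\sum_i c_i$.*

1. *If $c_i>0$ and $n\ge C\log(2/c_i)$ for some $i$, then some boolean $g$ has $deg_q(g)>\frac12[L_q(g)+1]$.*
2. *If $\beta\ge C$, there are boolean $f,g$ with $L_q(f),L_q(g)\le1+e^{-\beta/C}$ and $L_q(fg)\ge e^{\beta/C}$.*
3. *Every boolean $g$ has $K_q(g)\le e^{2\beta/s}L_q(g)$.*

**Learning.** Call a class of boolean functions *negation-closed* if it contains every $g_z$ whenever it contains $g$. Examples are $k$-term DNF formulas and parity decision trees of a given size. For such classes we can say when a polynomial bound on $L_q$ holds, whatever method is used to prove it.

**Theorem 1.4** *Let $\mathcal C$ be negation-closed, and fix a product distribution $q$ for each $n$. Assume either that these are all $s$-bounded for a fixed $s$, or that $L$ is polynomially bounded on $\mathcal C$. Then $L_q$ is polynomially bounded on $\mathcal C$ if and only if $L$ is polynomially bounded on $\mathcal C$ and $B_q=O(\log n)$ on $\mathcal C$.*

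In particular, at any constant nonzero bias, the negation-closed classes of polynomial $q$-spectral norm are exactly those of Fourier degree $O(\log n)$.

**Approximation with small error.** The *$\epsilon$-approximate degree* of $g$ is the least degree of a real polynomial that is within $\epsilon$ of $g$ at every point of the cube.

**Theorem 1.5** *Fix $r\ge1$. Let $g$ be boolean of Fourier degree $d$. If $2^{-d}\le\epsilon\le1/3$ and $L(g)\le\epsilon^{-r}$, then the $\epsilon$-approximate degree of $g$ is $\Omega_r\big(\sqrt{d\log(1/\epsilon)}\big)$.*

Such a bound was known for OR, where it is tight [BCWZ], and for symmetric functions [Wo]. For general functions the best bounds we know of are $\Omega(\sqrt d)$, due to Aaronson, Ben-David, Kothari, Rao and Tal [ABKRT], and the elementary $\Omega(\log(1/\epsilon))$. At $\epsilon=2^{-\sqrt d}$ both give $\Omega(d^{1/2})$. Theorem 1.5 gives $\Omega(d^{3/4})$ for every function of spectral norm $2^{O(\sqrt d)}$.

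## 2 Preliminaries

We identify a function on the cube with its multilinear polynomial, which we may evaluate on $\mathbb C^n$. For $\zeta\in\mathbb C^n$ we write $f_\zeta(x)=f(\zeta_1x_1,\dots,\zeta_nx_n)$. The derivative in the variables of $S$ is $\partial_S$. For a vector $a$ we write $a^S=\prod_{i\in S}a_i$ and $a(S)=\sum_{i\in S}a_i$.

The norm $L_q$ is multiplicative on functions of disjoint sets of variables. By Parseval's identity, a boolean function of $k$ variables has $1\le L_q\le2^{k/2}$. From $b_i=c_i\big(1-\frac{c_i}{1+\sigma_i}\big)$ and $c_i+\sigma_i\le\sqrt2$ we get

$$c_i\sigma_i/2\ \le\ b_i\ \le\ \min(c_i,1/2). \tag{1}$$

For $v\in\mathbb R^n$ let

$$N_v(f)=\textstyle\sum_S\sigma^S|\partial_Sf(v)| .$$

Taylor expansion at $\mu$ shows that $L_q(f)=N_\mu(f)$. Hence $L_q(f_z)=N_{z\mu}(f)$, where $z\mu$ is the coordinatewise product. So $M_q(f)$ is the maximum of $N_v(f)$ over the corners of the box $\prod_i[-c_i,c_i]$. Since $N_v(f)$ is convex in each $v_i$ separately, this is also the maximum over the whole box.

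**Lemma 2.1** *For every real function $f$ the following hold.*

1. *$|f(\zeta)|\le M_q(f)$ whenever each $\zeta_i\in\mathbb C$ is within distance $b_i$ of $[-1,1]$.*
2. *$\sum_S\sigma^S|\widehat f(S)|\le M_q(f)$.*
3. *Fixing a variable to $\pm1$ does not increase $M_q(f)$.*

**Proof:** For the first part, choose $v$ in the box with $|\zeta_i-v_i|\le b_i+1-c_i=\sigma_i$, and expand $f$ at $v$. For the second, take $v=0$.

For the third, let $f'$ be obtained by setting $x_i=t\in\{-1,+1\}$, and let $v$ lie in the box. As $N_v(f')$ does not depend on $v_i$, we may assume $v_i=tc_i$. For $i\notin S$ we have

$$\partial_Sf'(v)=\partial_Sf(v)+t(1-c_i)\,\partial_{S\cup\{i\}}f(v).$$

Since $1-c_i\le\sigma_i$, it follows that $N_v(f')\le N_v(f)$. ■

Throughout the paper, $\lambda=\sqrt{1+s^2/2}$.

**Lemma 2.2**

1. *If $g$ is boolean and not of the form $\pm\chi_S$, then $L(g)\ge2$, and $M_q(g)\ge\lambda$ for every $s$-bounded $q$.*
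2. *Let $q$ be $s$-bounded and $\Lambda\ge1$. On any $2\lceil\log_\lambda\Lambda\rceil$ variables there is a boolean $P$ with $\Lambda\le L_q(P)\le2\Lambda$.*

**Proof:** Call a boolean function of $x_i,x_j$ a *gate* if it equals $-1$ at an odd number of its four inputs. All four Fourier coefficients of a gate are $\pm\frac12$, so it has $L=2$. Its coefficient on $\phi_i\phi_j$ has absolute value $a=\sigma_i\sigma_j/2\in[s^2/2,1/2]$. By Parseval's identity, a gate satisfies

$$2\ \ge\ L_q\ \ge\ a+\sqrt{1-a^2}\ \ge\ \sqrt{1+a}\ \ge\ \lambda .$$

Suppose that no restriction of $g$ to two variables is a gate. Then, for each $i$, flipping $x_i$ either always or never changes $g$, and so $g=\pm\chi_S$. The first part now follows from Lemma 2.1(3), applied to $q$ and to the uniform distribution.

For the second part, multiply gates on disjoint pairs of variables until the norm first reaches $\Lambda$. ■

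## 3 Main Theorem

For a vector $a$ of nonnegative weights, let $d_a(g)=\max\{a(S):\widehat g(S)\ne0\}$. Thus $B_q=d_b$. A *test* is a linear functional $\psi[f]=\sum_x\psi(x)f(x)$, with real coefficients indexed by the cube, such that $\sum_x|\psi(x)|\le1$.

The proof rests on two lemmas. The first turns one nonzero coefficient of a boolean function, however small, into a useful test.

**Lemma 3.1** *Let $g$ be boolean, let $D=d_a(g)>0$, and let $m\ge1$ be an integer. There is a test $\psi$ with*

$$\psi[g]\ge2^{1-m}\qquad\text{and}\qquad|\psi[\chi_S]|\le\big(a(S)/D\big)^m\ \text{ for all }S .$$

*Consequently, for all $S$ and all $\eta>0$,*

$$e^{-\eta a(S)}\,|\psi[\chi_S]|\ \le\ \Big(\frac m{e\eta D}\Big)^m. \tag{2}$$

**Proof:** Fix $S_0$ with $\widehat g(S_0)\ne0$ and $a(S_0)=D$. For a point $x$ of the cube we have

$$\partial_Rf(x)=2^{-|R|}\textstyle\sum_y\chi_R(y)f(y),$$

where $y$ ranges over the points of the cube that agree with $x$ outside $R$. So $f\mapsto\partial_Rf(x)$ is a test.

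Let $\emptyset\ne R\subseteq S_0$. Then $\partial_Rg$ is a nonzero multilinear polynomial, so it is nonzero at some point $x_R$ of the cube. Let $\varepsilon_R$ be its sign there. For $f=g$ the sum above is an even integer, and hence $\varepsilon_R\,\partial_Rg(x_R)\ge2^{1-|R|}$.

Draw $m$ independent elements of $S_0$, taking $i$ with probability $a_i/D$, and let $R$ be the set of elements drawn. Define

$$\psi[f]=\mathbf E_R\big[\varepsilon_R\,\partial_Rf(x_R)\big].$$

An average of tests is a test, and $\psi[g]\ge2^{1-m}$ because $|R|\le m$. Moreover, $|\partial_R\chi_S(x_R)|$ is 1 if $R\subseteq S$ and 0 otherwise. Therefore

$$|\psi[\chi_S]|\le\Pr[R\subseteq S]\le(a(S)/D)^m.$$

Inequality (2) follows since $\max_{t\ge0}t^me^{-\eta t}=(m/(e\eta))^m$. ■

The points $x_R$ need not be related to each other. This does no harm, because we will use (2) only term by term, in the expansion

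$$\psi[g_\zeta]=\textstyle\sum_S\widehat g(S)\,\zeta^S\,\psi[\chi_S]. \tag{3}$$

The second lemma is a standard form of the two-constants theorem.

**Lemma 3.2** *Let $\rho>0$, let $U$ be the set of complex numbers within distance $\rho$ of $[-1,0]$, and let $\omega=2^{-\lceil4/\rho\rceil}$. Suppose a polynomial $\Phi$ satisfies $|\Phi|\le M$ on $U$, and $|\Phi(u)|\le\delta M$ for $|u+1|\le\rho$. Then $|\Phi(0)|\le\delta^\omega M$.*

**Proof:** Suppose $|\Phi|\le\delta'M$ on the disc of radius $\rho/4$ about some $t\in[-1,0]$. The disc of radius $\rho$ about $t$ lies in $U$. Hadamard's three circles theorem then gives $|\Phi|\le\sqrt{\delta'}M$ on the disc of radius $\rho/2$ about $t$. So we may move the center by up to $\rho/4$ at the cost of replacing $\delta'$ by $\sqrt{\delta'}$. It takes $\lceil4/\rho\rceil$ such moves to get from $-1$ to $0$. ■

**Proof of Theorem 1.1:** Write $L,M,B$ for $L(g),M_q(g),B_q(g)$. For every $z$,

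$$L_q(g_z)\le\textstyle\sum_S|\widehat g(S)|\prod_{i\in S}(1+b_i)\le Le^B ,$$

which is the upper bound.

If $g=\pm\chi_S$, then $L=1$ and $M=\prod_{i\in S}(1+b_i)\ge2^B$. Both lower bounds then hold, provided $\gamma\le\ln2$. So assume that $g$ is not of this form.

*Part 1.* We must show that $M^2L\ge2^{B/32}$. If $B<32$, this follows from $M\ge1$ and $L\ge2$. Otherwise take the test of Lemma 3.1 with $a=b$ and $m=\lfloor B/32\rfloor$. Put

$$\zeta_i=1+b_iu,\qquad\Phi(u)=\psi[g_\zeta].$$

Then $\Phi$ is a polynomial with $\Phi(0)\ge2^{1-m}$.

On the circle $|u|=1$, both $\zeta_i$ and $-\zeta_i$ are within $b_i$ of $[-1,1]$. So $|\Phi(u)|\le M$ there, by Lemma 2.1(1).

On the third of this circle where $\operatorname{Re}u\le-\frac12$, we have $|\zeta_i|^2\le1-b_i+b_i^2\le1-b_i/2$. Thus $|\zeta_i|\le e^{-b_i/4}$, and (2) and (3) give

$$|\Phi(u)|\le L\Big(\frac{4m}{eB}\Big)^m\le L(8e)^{-m}.$$

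By Jensen's formula, $\ln|\Phi(0)|$ is at most the mean of $\ln|\Phi|$ on the circle. Hence $8^{1-m}\le M^2L(8e)^{-m}$, and so

$$M^2L\ \ge\ 8e^m\ \ge\ 2^{m+1}\ \ge\ 2^{B/32}.$$

*Part 2.* Let $D=d_c(g)$. By (1), $B\le D$. Also

$$\ln(1/\sigma_i)=\tfrac12\ln(1+c_i^2/\sigma_i^2)\le c_i/s^2,$$

so Lemma 2.1(2) gives $L\le Me^{D/s^2}$. Together these yield

$$Le^B\le Me^{2D/s^2}. \tag{4}$$

Let $\rho=s/4$, take $U$ and $\omega$ from Lemma 3.2, and let $\theta=4^{-1-1/\omega}$. We claim that

$$M\ge\lambda^{\theta D}. \tag{5}$$

If $\theta D<1$, this follows from Lemma 2.2(1). Otherwise take the test of Lemma 3.1 with $a=c$ and $m=\lfloor\theta D\rfloor$. This time put

$$\zeta_i=1+c_iu,\qquad\Phi(u)=\psi[g_\zeta].$$

For $u\in U$, the number $\zeta_i$ is within $\rho c_i$ of $[1-c_i,1]$, and $\rho c_i\le b_i$ by (1). So $|\Phi|\le M$ on $U$, again by Lemma 2.1(1).

Now let $|u+1|\le\rho$. Since $1-c_i=\sigma_i\sqrt{(1-c_i)/(1+c_i)}\le\sigma_i(1-c_i/2)$, we have

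$$|\zeta_i|\ \le\ 1-c_i+c_i\sigma_i/4\ \le\ \sigma_i(1-c_i/4)\ \le\ \sigma_ie^{-c_i/4}.$$

By (2), (3) and Lemma 2.1(2),

$$|\Phi(u)|\le\Big(\frac{4m}{eD}\Big)^m\sum_S\sigma^S|\widehat g(S)|\le(4\theta)^mM=4^{-m/\omega}M .$$

Lemma 3.2 now gives $2^{1-m}\le\Phi(0)\le4^{-m}M$. So $M\ge2^{m+1}\ge2^{\theta D}$, which proves (5).

Combining (4) and (5),

$$\ln(Le^B)\le\Big(1+\frac2{s^2\theta\ln\lambda}\Big)\ln M .$$

The factor on the right depends only on $s$. ■

## 4 $q$-Degrees of boolean functions

We now relate the worst-case norm to the $q$-degree. If $f$ were allowed to be real-valued in the definition of $K_q$, the relation would be an identity.

**Proposition 4.1** *Let $z$ be $-1$ exactly on $S$. Then $L_q(\phi_Sg)=L_q(g_z)$. Consequently $M_q(g)$ is the maximum of $L_q(fg)/L_q(f)$ over real functions $f\neq 0$, and*

$$L_q(g)\le K_q(g)\le M_q(g).$$

**Proof:** On the cube, $\phi_i^2=1-(2\mu_i/\sigma_i)\phi_i$. So an affine function $h(x_i)$ with slope $h'$ satisfies

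$$h=h(\mu_i)+\sigma_ih'\,\phi_i,\qquad\phi_ih=\sigma_ih'+h(-\mu_i)\,\phi_i .$$

Apply the second identity in the variables of $S$ and the first in the others. It follows that the coefficient of $\phi_{R\triangle S}$ in $\phi_Sg$ is $\sigma^R\partial_Rg(z\mu)$. Thus $L_q(\phi_Sg)=N_{z\mu}(g)=L_q(g_z)$.

Expanding $f$ in the basis $\{\phi_S\}$ gives $L_q(fg)\le M_q(g)L_q(f)$, with equality for a suitable $f=\phi_S$. Taking $f=1$ gives $L_q(g)\le K_q(g)$. ■

In particular, Bellare's identity does hold whenever $L_q(g)=M_q(g)$.

The functions $\phi_S$ are usually not boolean, so we will imitate them with boolean functions of additional variables. For a real function $F$ of a set $V$ of variables, define

$$cost_V(F)=\inf\Big\{\sum_j|\alpha_j|L_q(f_j):\ F=\sum_j\alpha_jf_j,\ \text{each } f_j\text{ a boolean function of }V\Big\}.$$

The following properties are immediate from the definition.

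- The cost is a norm. It is at least $L_q$, and it equals $L_q$ on boolean functions.
- If $V$ and $V'$ are disjoint, then $cost_{V\cup V'}(FF')\le cost_V(F)\,cost_{V'}(F')$.
- $L_q(Fg)\le K_q(g)\,cost_V(F)$.

**Lemma 4.2** *Let $q$ be $s$-bounded and $0<\delta\le1$. Let $Y$ be a set of at least $C\log^2(2/\delta)$ variables, and let $i\notin Y$. There is a boolean function $A$ of $Y$ with*

$$cost_{Y\cup\{i\}}(\phi_iA)\le(1+\delta)L_q(A).$$

**Proof:** Let $\kappa=\delta s/16$, $t=\lceil\log(1/\kappa)\rceil$ and $\Lambda=2t/\kappa$. By Lemma 2.2(2), there are boolean functions $P_1,\dots,P_t$ on disjoint subsets of $Y$, each with $L_q(P_j)\ge\Lambda$. Let $A=P_1\cdots P_t$. Let $h=(s/2)\phi_i$, so that $|h|\le1$ on $\{-1,+1\}$.

The top Fourier coefficient of a boolean function of $t$ variables can be any multiple of $2^{1-t}$ in $[-1,1]$. Choosing one such function for each value of $x_i$, we obtain a boolean function

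$$H(x_i,y)=\textstyle\sum_{J\subseteq[t]}H_J(x_i)\,y^J$$

with $|H_{[t]}-h|\le2^{-t}\le\kappa$ and $|H_J|\le1$ for all $J$. The function $f=H(x_i,P_1,\dots,P_t)$ is boolean, and

$$\Delta=f-hA=(H_{[t]}-h)A+\sum_{J\ne[t]}H_J\prod_{j\in J}P_j .$$

A function $\alpha_0+\alpha_1x_i$ has cost at most $|\alpha_0|+\sqrt2|\alpha_1|$. This is at most twice its largest absolute value on $\{-1,+1\}$. Therefore

$$cost(\Delta)\le2L_q(A)\big[\kappa+(1+1/\Lambda)^t-1\big]\le4\kappa L_q(A).$$

It follows that

$$cost(hA)\le L_q(f)+cost(\Delta)\le L_q(hA)+2\,cost(\Delta)\le(s/2+8\kappa)L_q(A).$$

Dividing by $s/2$ completes the proof. ■

**Proposition 4.3** *Let $q$ be $s$-bounded and $0<\epsilon\le1$. If $g$ depends on at most $k\ge 1$ variables and $n\ge Ck\log^2(2k/\epsilon)$, then $K_q(g)\ge e^{-\epsilon}M_q(g)$.*

**Proof:** By Proposition 4.1, there is a set $S$ of variables of $g$ with $L_q(\phi_Sg)=M_q(g)$. Give each $i\in S$ its own block of unused variables. On that block take the function $A_i$ of Lemma 4.2, with $\delta=\epsilon/k$. For $F=\prod_{i\in S}\phi_iA_i$ we have

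$$M_q(g)\prod_{i\in S}L_q(A_i)=L_q(Fg)\le K_q(g)\,(1+\delta)^k\prod_{i\in S}L_q(A_i).$$

Since $(1+\delta)^k\le e^\epsilon$, the claim follows. ■

**Proof of Theorem 1.2:** If $g=\pm\chi_S$, then $L_q(g)=M_q(g)$, and so $K_q(g)=M_q(g)$. Otherwise $M_q(g)\ge\lambda$, and Proposition 4.3 with $\epsilon=\frac12\ln\lambda$ gives $K_q(g)\ge\sqrt{M_q(g)}$.

Since $K_q\ge1$, we have $\sqrt{K_q}\le deg_q\le K_q$. So in both cases $M_q(g)^{1/4}\le deg_q(g)\le M_q(g)$, and Theorem 1.1 applies. ■

To see that unused variables are needed, let $E_I$ be the 0/1 indicator of the event that every variable in $I$ takes its less likely value (with ties broken arbitrarily). Then

$$(s/2)^{|I|}\ \le\ L_q(E_I)=\prod_{i\in I}\frac{1-c_i+\sigma_i}2\ \le\ \prod_{i\in I}\Big(1-\frac{c_i}2\Big)\ \le\ e^{-c(I)/2}. \tag{6}$$

Let $g=1-2E_I$ with $|I|=k$. For boolean $f$ we have $fg=f-2E_If'$, where $f'$ is a restriction of $f$ to the other $n-k$ variables. So $K_q(g)\le1+2e^{-c(I)/2}2^{(n-k)/2}$. If all biases equal a constant $c>0$ and $n-k\le ck$, this is at most 3, although $B_q(g)=\Omega(k)$.

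## 5 Special classes of decision trees

Trees with three nodes are enough to settle Bellare's question. The tree with root $g$ and leaves $-f$ and $f$ computes $fg$. By Theorem 1.3(2), at constant bias all three nodes can have $q$-spectral norm $1+o(1)$ while the tree has norm $2^{\Omega(n)}$.

**Proof of Theorem 1.3:** Fix a set $I$, and let $\alpha=L_q(E_I)\le1$. Let $P$ and $P'$ be boolean functions on disjoint sets of variables outside $I$. Put

$$g=1-E_I+E_IP,\qquad f=1-E_I+E_IP' .$$

These functions are boolean, and $fg=1-E_I+E_IPP'$. Therefore

$$\begin{aligned}L_q(g)&\le1+\alpha+\alpha L_q(P),\qquad L_q(f)\le1+\alpha+\alpha L_q(P'),\\ L_q(fg)&\ge\alpha L_q(P)L_q(P')-2.\end{aligned} \tag{7}$$

*Part 1.* Take $I=\{i\}$. By (6), $\alpha-\alpha^2\ge sc_i/4$. By Lemma 2.2(2), there is room for $P$ and $P'$ of norm at least $\Lambda=44/(sc_i)$. Then (7) gives

$$\frac{L_q(fg)-L_q(f)L_q(g)}{L_q(P)L_q(P')}\ \ge\ \alpha-\frac2\Lambda-\Big(\alpha+\frac2\Lambda\Big)^2\ \ge\ \alpha-\alpha^2-\frac{10}\Lambda\ >\ 0 .$$

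So $K_q(g)>L_q(g)$.

*Part 2.* Let $I$ consist of the $\lceil\tau n\rceil$ most biased variables, where $\tau>0$ is a small constant depending on $s$. By (6),

$$(s/2)^{|I|}\le\alpha\le e^{-\tau\beta/2}.$$

Choose $P$ and $P'$ with norms in $[\alpha^{-3/4},2\alpha^{-3/4}]$. By Lemma 2.2(2), they need $O_s(|I|)$ variables. These are available when $\tau$ is small enough and $n\ge\beta\ge C$. Now (7) gives

$$L_q(f),L_q(g)\le1+3\alpha^{1/4},\qquad L_q(fg)\ge\alpha^{-1/2}-2 .$$

The stated bounds follow for large enough $C$.

*Part 3.* Negating a coordinate $v_i=\pm c_i$ leaves $\partial_Sg(v)$ unchanged if $i\in S$. If $i\notin S$, it changes $\partial_Sg(v)$ by at most $2c_i|\partial_{S\cup\{i\}}g(v)|$. So it multiplies $N_v(g)$ by at most $1+2c_i/\sigma_i$. Hence $K_q(g)\le M_q(g)\le e^{2\beta/s}L_q(g)$. ■

For trees with constant leaves, we can also determine the $q$-weight up to a power.

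**Corollary 5.1** *Let $q$ be $s$-bounded. Let $T$ have constant leaves, and suppose each of its nodes depends on at most $k\ge1$ variables, where $n\ge Ck\log^2(2k)$. Then*

$$\ln w_q(T)=\Theta_s\Big(\ln w(T)+\max_{\text{leaves } l}\ \sum_{\text{ancestors } i\text{ of } l}B_q(g_i)\Big).$$

**Proof:** Each of $w(T)$ and $w_q(T)$ is a sum of one term per leaf, and every term is at least 1. The logarithm of such a sum is within a factor of 2 of the logarithm of the number of terms plus the logarithm of the largest term. By Theorem 1.2, $\ln deg_q(g_i)=\Theta_s\big(\ln deg(g_i)+B_q(g_i)\big)$. Summing along each path gives the result. ■

## 6 Applications

### 6.1 Learning

**Proof of Theorem 1.4:** Since $\mathcal C$ is negation-closed, $L_q$ is polynomially bounded on $\mathcal C$ exactly when $M_q$ is. The "if" direction follows from $M_q\le Le^{B_q}$. For the converse, use Theorem 1.1(2) if the distributions are $s$-bounded, and Theorem 1.1(1) if $L$ is polynomially bounded. ■

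**Corollary 6.1** *Suppose all biases lie in a fixed closed subinterval of $(0,1)$. A negation-closed class has polynomially bounded $q$-spectral norm if and only if it has Fourier degree $O(\log n)$.*

**Proof:** By (1), $B_q(g)=\Theta(d(g))$. The Fourier coefficients of a boolean function of degree $d\ge1$ are multiples of $2^{1-d}$ [OD, Exercise 1.11], so Parseval's identity gives $L(g)\le2^{d-1}$. Now apply Theorem 1.4. ■

Using membership queries, the algorithm of [KM] finds all Fourier coefficients of magnitude at least $2^{-d}$, with high probability, in time polynomial in $n$ and $2^d$. Estimating and rounding them identifies a boolean function of degree $d$ exactly. So, at constant nonzero bias, every negation-closed class of polynomial $q$-spectral norm is already learned exactly by the algorithm for the uniform distribution. No improvement of the inequality $L_q(T)\le w_q(T)$ can change this.

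This limitation concerns the norm of the target itself. It does not apply to methods that use approximations or boosting, such as those of [Ja, Fe].

### 6.2 Approximation with Small Error

We use Lemma 3.1 once more, and finish with Chebyshev's growth bound as in [BCWZ]. That bound says that if a real polynomial of degree at most $\ell$ is bounded by 1 in absolute value on $[-1,1]$, then its absolute value at $y\ge1$ is at most $(y+\sqrt{y^2-1})^\ell$.

**Proof of Theorem 1.5:** Let $p$ be a polynomial of degree $\ell$ that is within $\epsilon$ of $g$ on the cube. We may assume $p$ is multilinear. Let $t=\log(1/\epsilon)$ and $m=\lceil t/8\rceil$, so that $m\le t\le d$. Take the test of Lemma 3.1 with every $a_i=1$, and put

$$\Phi(u)=\psi[g_{(u,\dots,u)}],\qquad Q(u)=\psi[p_{(u,\dots,u)}].$$

The polynomial $Q$ has degree at most $\ell$. By multilinearity, $|g-p|\le\epsilon$ on all of $[-1,1]^n$. Hence $|\Phi-Q|\le\epsilon$ on $[-1,1]$, and in particular

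$$Q(1)\ge2^{1-m}-\epsilon\ge\epsilon^{1/8}-\epsilon .$$

Let $\eta=2^{8r+10}m/d$. For $|u|\le e^{-\eta}$, (2) and (3) give

$$|\Phi(u)|\le L(g)\,2^{-(8r+10)m}\le\epsilon^{-r}\cdot\epsilon^{r+1}\cdot2^{-2m}\le\epsilon/4 .$$

So $|Q|\le5\epsilon/4$ on $[-e^{-\eta},e^{-\eta}]$. Chebyshev's bound yields

$$Q(1)\le\tfrac54\epsilon\big(e^\eta+\sqrt{e^{2\eta}-1}\big)^\ell\le\tfrac54\epsilon\,e^{\ell(\eta+\sqrt{2\eta})}.$$

Comparing the two estimates for $Q(1)$, and using $\epsilon^{-3/4}\ge3^{3/4}>9/4$, we get

$$e^{\ell(\eta+\sqrt{2\eta})}\ \ge\ \tfrac45\big(\epsilon^{-7/8}-1\big)\ \ge\ \epsilon^{-1/8}=2^{t/8}.$$

Since $m\le t\le d$, we have $\eta+\sqrt{2\eta}=O_r(\sqrt{t/d})$. Therefore $\ell=\Omega_r(\sqrt{td})$. ■

By Bellare's inequality $L(T)\le w(T)$, the theorem covers every decision tree of weight at most $\epsilon^{-r}$. It is optimal throughout the range of $\epsilon$: the OR of $d$ variables has $L\le3$ and $\epsilon$-approximate degree $O(\sqrt{d\log(1/\epsilon)})$ [BCWZ].

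## 7 Extensions

The second part of the main theorem does not extend to all product distributions with an absolute constant $\gamma$. Fix a nonconstant boolean $g$, let every $\sigma_i$ equal $s$, and let $s\to0$. Then $c_i=1-O(s^2)$, and the formula for $N_v$ gives

$$M_q(g)=1+s\cdot\mathrm{sens}(g)+O(s^2),\qquad B_q(g)=s\cdot d(g)+O(s^2).$$

Here $\mathrm{sens}(g)$ is the largest number of sensitive variables at any input. The OR of $k$ disjoint ANDs of $k$ variables has sensitivity $k$ and Fourier degree $k^2$. For this function $\ln M_q(g)/B_q(g)\to1/k$. So $\gamma$ must depend on $s$, and the dependence on $L(g)$ in the first lower bound cannot be removed.

Two questions remain. Our $\gamma$ is doubly exponentially small in $1/s$, and we do not know its true order. We also do not know whether Theorem 1.5 holds without the hypothesis on $L(g)$. For constant $\epsilon$ it does, by [ABKRT].

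## References

[ABKRT] S. Aaronson, S. Ben-David, R. Kothari, S. Rao and A. Tal. Degree vs. Approximate Degree and Quantum Implications of Huang's Sensitivity Theorem. *STOC*, 2021.

[Be1] M. Bellare. The Spectral Norm of Finite Functions. *Technical Report MIT/LCS/TR-495*, 1991.

[Be2] M. Bellare. A Technique for Upper Bounding the Spectral Norm with Applications to Learning. *COLT*, 1992.

[BE] P. Borwein and T. Erdélyi. Littlewood-Type Problems on Subarcs of the Unit Circle. *Indiana University Mathematics Journal* **46** (1997).

[BCWZ] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for Small-Error and Zero-Error Quantum Algorithms. *FOCS*, 1999.

[EI] A. Eskenazis and P. Ivanisvili. Polynomial Inequalities on the Hamming Cube. *Probability Theory and Related Fields* **178** (2020).

[Fe] V. Feldman. Learning DNF Expressions from Fourier Spectrum. *COLT*, 2012.

[FJS] M. Furst, J. Jackson and S. Smith. Improved Learning of $AC^0$ Functions. *COLT*, 1991.

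[HK] M. Heidari and R. Khardon. Learning DNF through Generalized Fourier Representations. arXiv:2506.01075, 2025.

[Ja] J. Jackson. An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution. *Journal of Computer and System Sciences* **55** (1997).

[KM] E. Kushilevitz and Y. Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing* **22** (1993).

[OD] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Wo] R. de Wolf. A Note on Quantum Algorithms and the Minimal Degree of $\epsilon$-Error Polynomials for Symmetric Functions. *Quantum Information and Computation* **8** (2008).
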